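# MINIMUM DEPENDENT VECTORS FOR THE MAXIMUM INDUCED BIPARTITE SUBGRAPH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ be a graph with $m$ edges. A nonnegative integer vector $a$, indexed by $E$, is called $k$-dependent if every induced bipartite subgraph of $G$ misses edges of total $a$-value at least $k$. The minimal 1-dependent vectors correspond to the minimal dependent sets of Cornaz and Mahjoub, who showed that a lightest one can be found in polynomial time. We extend their theorem to every fixed $k$. We prove that the support of a minimal $k$-dependent vector has treewidth at most $3k-1$ in an auxiliary signed graph. From this we obtain an algorithm that finds a minimum $k$-dependent vector, for nonnegative weights, in $f(k)\,m^{3k+1}$ arithmetic operations. Under the exponential time hypothesis the exponent cannot be reduced to $o(k)$. Consequently, for fixed $k$, the class of all valid inequalities $ax\le a(E)-j$, with $a$ nonnegative and integer and $j\in\{1,\dots,k\}$, can be separated exactly in polynomial time. The relaxation they define has an extended formulation of polynomial size.

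**Key words.** induced bipartite subgraph, dependent vector, signed graph, treewidth, separation algorithm, extended formulation

**AMS subject classifications.** 05C22, 05C85, 90C27, 90C57

## 1. Introduction

Let $G=(V,E)$ be a graph with $m$ edges. A set $F\subseteq E$ is *independent* if its endnodes induce a bipartite subgraph of $G$, and *dependent* if they do not. For nonnegative edge weights, the *maximum induced bipartite subgraph problem* (MIBSP) amounts to finding a heaviest independent set. Cornaz and Mahjoub [10] described the minimal dependent sets and proved that a dependent set of minimum nonnegative weight can be computed in polynomial time. This solves the separation problem for the inequalities $x(F)\le |F|-1$, where $F$ is dependent. They also pointed out that these inequalities give a weak relaxation.

Let $k$ be a positive integer. We call $a\in\mathbb Z_+^E$ *$k$-dependent* if $a(E\setminus I)\ge k$ for every independent set $I$. Equivalently,

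$$ax\le a(E)-k \tag{1}$$

is valid for the incidence vectors of the independent sets. We say that (1) has *deficiency* $k$. Given $c\in\mathbb Q_+^E$, the *minimum $k$-dependent vector problem* asks for a $k$-dependent vector $a$ minimizing $ca$. Entries larger than 1 are allowed. For $k=1$ they are of no use, and we get the minimum dependent set problem of [10].

In this paper we solve the problem in polynomial time for every fixed $k$. We first show that the support of a minimal $k$-dependent vector has treewidth at most $3k-1$ in a signed graph $H(G)$ defined on the edges of $G$ (Corollary 3.2). This leads to an algorithm using $2^{2^{O(k)}}m^{3k+1}$ arithmetic operations (Theorem 4.3). Under the exponential time hypothesis (ETH), the linear dependence of the exponent on $k$ is best possible (Proposition 4.4). It follows that, for fixed $k$, all valid inequalities (1) of deficiency at most $k$ can be separated at once, and that they have an exact extended formulation of polynomial size (Corollary 5.1 and Theorem 5.2). For large enough $k$, depending on $G$, these inequalities and the trivial ones describe the convex hull of the independent sets.

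Besides the case $k=1$, the paper [10] separates the cycle inequalities, which form one family of deficiency 2, and the odd cycle inequalities of an auxiliary stable set problem. Dependent sets have also been studied for bicliques [8], co-bicliques [7], and directed cycles [9]. These three works concern the analogue of $k=1$. Particular classes of facets for the node-weighted problem are given in [1], [13]. We know of no earlier polynomial-time algorithm for the minimum $k$-dependent vector problem with $k\ge2$.

In the variables $1-x$, inequality (1) is a covering inequality with right-hand side $k$. Bienstock and Zuckerberg [2] constructed relaxations of set covering problems that satisfy all valid inequalities of bounded *pitch*, a class which includes those with integer coefficients and bounded right-hand side. The size of their relaxations is polynomial in the number of constraints, which is exponential here. Fiorini, Huynh, and Weltge [12] replaced the list of constraints by a monotone Boolean formula. With the usual formulas for reachability, their construction has size $m^{O(k\log m)}$ for our problem. It covers the larger class of inequalities of pitch at most $k$, but it is not of polynomial size, and it does not produce a minimum $k$-dependent vector.

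Our proofs draw on several known ideas. We start from a fixed odd cycle transversal, as do Reed, Smith, and Vetta [18]. Marx, O'Sullivan, and Razgon [17] combined this with a treewidth reduction for small separators. A direct use of their method gives a treewidth bound exponential in $k$. Our linear bound comes from an exchange argument modeled on the persistence of half-integral relaxations; see Iwata, Wahlström, and Yoshida [15]. The treewidth of optimal solutions was used algorithmically in network design by Feldmann and Marx [11]. Signed graphs that are critical for the deletion of edges, rather than nodes, are studied in [5], [19]. We do not use those results.

Section 2 translates the problem into the language of signed graphs. Section 3 contains the structure theorem, and section 4 the algorithm and the lower bound. Polyhedral consequences and related problems are treated in section 5.

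## 2. Definitions, notation, and preliminary results

### 2.1. Definitions and notation

The graph $G$ is simple and has at least one edge. For $F\subseteq E$, we write $V(F)$ for the set of endnodes of the edges of $F$, and $G[V(F)]$ for the subgraph induced by this set.

For a vector $a$ and a set $T$ of indices, $a(T)$ is the sum of the entries of $a$ on $T$, and $a^T$ is the vector that agrees with $a$ on $T$ and is zero elsewhere. The incidence vector of $T$ is $\chi^T$. The *support* of $a$ is the set of indices of its nonzero entries. Minimality of vectors refers to the componentwise order.

A *tree decomposition* of a graph is a tree whose vertices carry sets of nodes, called *bags*, such that every edge has both ends in some bag, and the bags containing any given node form a nonempty subtree. The *treewidth* is the least $w$ for which there is a tree decomposition with bags of size at most $w+1$.

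### 2.2. Signed graphs

A *signed graph* $H$ has a node set $N$ and edges carrying signs in $\mathbb Z_2$. There are no loops, and two nodes are joined by at most one edge of each sign.

A *coloring* of $U\subseteq N$ is a map $y:U\to\mathbb Z_2$ such that every edge $uv$ of $H[U]$ has sign $y(u)+y(v)$. The set $U$ is *balanced* if it has a coloring. A cycle is *odd* if its signs sum to 1, where two parallel edges count as a cycle. By a theorem of Harary [14], $U$ is balanced if and only if $H[U]$ has no odd cycle.

A set $T\subseteq N$ is a *transversal* if $N\setminus T$ is balanced. Given $p:N\to\mathbb Z_2$, one may add $p(u)+p(v)$ to the sign of every edge $uv$. This operation, called *switching*, does not change the balanced sets.

For $a\in\mathbb Z_+^N$ let

$$\tau(a)=\min\{a(T): T\text{ is a transversal of }H\}.$$

We call $a$ *$k$-dependent in $H$* if $\tau(a)\ge k$.

**Lemma 2.1.** *If $a$ is a minimal $k$-dependent vector in $H$, then $\tau(a)=k$, and every node in the support of $a$ belongs to a transversal $T$ with $a(T)=k$.*

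*Proof.* The support is nonempty, because $k\ge1$. Let $v$ belong to it. By minimality, some transversal $T$ satisfies $(a-\chi^{\{v\}})(T)\le k-1$. Since $a(T)\ge k$, we must have $v\in T$ and $a(T)=k$. □

### 2.3. Independent sets

We now associate with $G$ a signed graph $H(G)$ on the node set $E$. Its underlying graph is the square of the line graph of $G$, a familiar device for induced packings (see [4]).

For every $e\in E$, fix a bijection $\varphi_e$ from the two ends of $e$ to $\mathbb Z_2$. For distinct $e,f\in E$, every end $u$ of $e$, and every end $v$ of $f$, join $e$ to $f$

- by an edge of sign $\varphi_e(u)+\varphi_f(v)$ if $u=v$;
- by an edge of sign $\varphi_e(u)+\varphi_f(v)+1$ if $uv\in E$.

Parallel edges of equal sign are identified.

**Lemma 2.2.** *A set $F\subseteq E$ is independent in $G$ if and only if it is balanced in $H(G)$.*

*Proof.* Let $\kappa:V(F)\to\mathbb Z_2$ be a proper 2-coloring of $G[V(F)]$. For $e\in F$, the value $\kappa(u)+\varphi_e(u)$ is the same at both ends $u$ of $e$. Call it $y(e)$. If an edge between $e,f\in F$ arises from the ends $u$ and $v$, then

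$$y(e)+y(f)=\varphi_e(u)+\varphi_f(v)+\kappa(u)+\kappa(v),$$

which is the sign of that edge. So $y$ is a coloring of $F$.

Conversely, let $y$ be a coloring of $F$. For $u\in V(F)$ put $\kappa(u)=y(e)+\varphi_e(u)$, where $e\in F$ is incident to $u$. The edges of the first kind show that this does not depend on the choice of $e$. Let $uv$ be an edge of $G[V(F)]$, and take $e,f\in F$ incident to $u$ and $v$, respectively. If $e=f$, then $\kappa(u)+\kappa(v)=1$ because $\varphi_e$ is a bijection. If $e\ne f$, the same equality follows from an edge of the second kind. □

Thus the $k$-dependent vectors of $G$ are exactly the $k$-dependent vectors in $H(G)$.

**Remark 2.3.** A vector is 1-dependent if and only if its support is dependent. Moreover, a chord of an odd cycle yields a shorter odd cycle. Hence the minimal 1-dependent vectors are the incidence vectors of the chordless odd cycles of $H(G)$. This is another form of the characterization in [10, Theorem 3.2].

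## 3. Minimal $k$-dependent vectors

In this section $H$ is an arbitrary signed graph. We show that the support $F$ of a minimal $k$-dependent vector can be cut into smaller and smaller pieces, all with small boundary. For $U\subseteq F$, let $\partial U$ be the set of nodes of $F\setminus U$ that have a neighbor in $U$.

**Theorem 3.1.** *Let $a$ be a minimal $k$-dependent vector in $H$, with support $F$. There are a set $X\subseteq F$ with $a(X)=k$ and a family $\mathcal U$ of subsets of $F\setminus X$ such that*

(i) *$F\setminus X\in\mathcal U$;*

(ii) *$a(\partial U)\le 2k$ for every $U\in\mathcal U$;*

(iii) *every nonempty $U\in\mathcal U$ is the disjoint union of three sets $S,U_0,U_1$, where $S\neq\emptyset$, $a(S)\le k$, the sets $U_0,U_1$ belong to $\mathcal U$, and no edge joins $U_0$ to $U_1$.*

*Proof.* The transversals of $H[F]$ are the intersections with $F$ of the transversals of $H$, and intersecting with $F$ does not change the $a$-value. So we may assume that $N=F$.

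By Lemma 2.1 there is a transversal $X$ with $a(X)=k$. Switch by a coloring of $F\setminus X$, extended by 0 on $X$. All edges of $H[F\setminus X]$ now have sign 0.

For $U\subseteq F\setminus X$ and $v\in F\setminus U$, let $\mu_U(v)\in\{0,1,2\}$ be the number of different signs on the edges between $v$ and $U$. Put

$$\mu(U)=\sum_{v\in F\setminus U}a(v)\,\mu_U(v),\qquad \mathcal U=\{U\subseteq F\setminus X:\ \mu(U)\le 2k\}.$$

Since $\mu(F\setminus X)\le 2a(X)$ and $a(\partial U)\le\mu(U)$, statements (i) and (ii) hold.

Let $U\in\mathcal U$ be nonempty. By Lemma 2.1 some transversal $T$ with $a(T)=k$ meets $U$. Let $y$ be a coloring of $F\setminus T$, and define

$$S=T\cap U,\qquad U_i=\{u\in U\setminus T:\ y(u)=i\}\quad (i\in\mathbb Z_2).$$

Then $S\ne\emptyset$ and $a(S)\le k$. All edges inside $U$ have sign 0, so none of them joins $U_0$ to $U_1$. It remains to prove that $U_0,U_1\in\mathcal U$.

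Fix $i\in\mathbb Z_2$. Let $D$ be the set of nodes $v\in F\setminus(U\cup T)$ that are joined to $U$ by an edge whose sign differs from $y(v)+i$.

**Claim 1.** *$a(S)\le a(D)$.*

*Proof.* Let $T'=(T\setminus U)\cup D$. Give color $i$ to every node of $U$, and color $y(v)$ to every node $v$ of $F\setminus(U\cup T\cup D)$. This assigns a color to each node of $F\setminus T'$.

The edges inside $U$ are satisfied because they have sign 0. The edges between colored nodes outside $U$ are satisfied because $y$ is a coloring. An edge between $U$ and a colored node $v\notin U$ has sign $y(v)+i$, since $v\notin D$. Hence $T'$ is a transversal, and

$$k\le a(T')=k-a(S)+a(D).\qquad □$$

**Claim 2.** *$\mu(U_i)\le\mu(U)-a(D)+a(S)$.*

*Proof.* We bound $\mu_{U_i}(v)$ for each $v\in F\setminus U_i$.

- If $v\in U_{1-i}$, then $\mu_{U_i}(v)=0$.
- If $v\in S$, all edges between $v$ and $U_i$ have sign 0, so $\mu_{U_i}(v)\le1$.
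- If $v\in D$, all edges between $v$ and $U_i$ have sign $y(v)+i$, because $y$ is a coloring. Some edge between $v$ and $U$ has the other sign. So $\mu_{U_i}(v)\le\mu_U(v)-1$.
- Every other $v$ lies outside $U$ and satisfies $\mu_{U_i}(v)\le\mu_U(v)$, since $U_i\subseteq U$.

Multiplying by $a(v)$ and summing gives the claim. □

By Claims 1 and 2, $\mu(U_i)\le\mu(U)\le 2k$. This proves (iii). □

For a partition as in (iii), put $W=\partial U\cup S$. Every node of $F$ has $a$-value at least 1, so

$$|\partial U|\le 2k,\qquad |W|\le 3k,\qquad \partial U_0\cup\partial U_1\subseteq W. \tag{2}$$

Furthermore:

$(\ast)$ The set $U\cup\partial U$ is the disjoint union of $W$, $U_0$, and $U_1$. Each edge of $H[U\cup\partial U]$ has both ends in $W$, in $U_0\cup\partial U_0$, or in $U_1\cup\partial U_1$.

**Corollary 3.2.** *If $F$ is the support of a minimal $k$-dependent vector in $H$, then $H[F]$ has treewidth at most $3k-1$. If $H=H(G)$, then $G[V(F)]$ has treewidth at most $6k-1$.*

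*Proof.* We show by induction on $|U|$ that, for $U\in\mathcal U$, the graph $H[U\cup\partial U]$ has a tree decomposition with bags of size at most $3k$, one of which contains $\partial U$. For $U=\emptyset$ take one empty bag. Otherwise, take such decompositions for $U_0$ and $U_1$, and join a new bag $W$ to their bags containing $\partial U_0$ and $\partial U_1$. By (2) and $(\ast)$ this is a decomposition of the required kind. Finally, take the decomposition for $F\setminus X$ and attach the bag $X$ to a bag containing $\partial(F\setminus X)$.

If $H=H(G)$, replace each edge of $G$ in a bag by its two ends. The edges of $F$ incident to a given node $u$ are pairwise adjacent in $H(G)$, so the new bags containing $u$ form a subtree. If $uv$ is an edge of $G[V(F)]$, then edges of $F$ at $u$ and at $v$ are equal or adjacent in $H(G)$, so some new bag contains both $u$ and $v$. □

By Remark 2.3, the bound $3k-1$ is attained for $k=1$. For every $k$ it is within a factor 3 of the truth. Indeed, the $k+1$ edges at one node of $K_{k+2}$ give a minimal $k$-dependent vector, and they are pairwise adjacent in $H(K_{k+2})$.

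## 4. Finding a minimum $k$-dependent vector

Let $H$ be a signed graph with $m$ nodes, and let $c\in\mathbb Q_+^N$. The graph $H$ itself may have large treewidth, and the support of an optimal vector is not known in advance. We therefore assemble vectors from pieces, recording for each piece only a small boundary and a table of lower bounds.

A *labeling* of $W\subseteq N$ is a map $y:W\to\{0,1,*\}$ whose restriction to the nodes not labeled $*$ is a coloring. Let $Y(W)$ be the set of labelings of $W$. The restriction of a labeling is a labeling, and every labeling extends to any larger set by means of the label $*$. For $y\in Y(W)$ and $b\in\mathbb Z_+^N$ with support in $W$, write

$$b[y]=\sum_{v\in W:\ y(v)=*}b(v).$$

Then $\tau(b)=\min\{b[y]:y\in Y(W)\}$.

A *state* is a pair $(B,g)$, where $B\subseteq N$, $|B|\le 2k$, and $g:Y(B)\to\{0,\dots,k\}$. When $B=\emptyset$ we identify $g$ with its only value.

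A *rule* consists of

- a set $W\subseteq N$ with $|W|\le3k$, and a set $B\subseteq W$ with $|B|\le 2k$;
- a vector $s\in\mathbb Z_+^N$ with support in $W$ and $s(W)\le k$;
- two states $(B_0,g_0)$ and $(B_1,g_1)$ with $B_0,B_1\subseteq W$, called the *premises*.

Its *conclusion* is the state $(B,g)$ defined by

$$g(y)=\min\Big\{k,\ \min_{y'\in Y(W),\ y'|_B=y}\big(s[y']+g_0(y'|_{B_0})+g_1(y'|_{B_1})\big)\Big\}. \tag{3}$$

We define recursively what it means for a vector to be *derived* for a state. The zero vector is derived for $(\emptyset,0)$ at height 0. If $b_0$ and $b_1$ are derived for the premises of a rule at heights at most $h$, then $s+b_0+b_1$ is derived for its conclusion at height at most $h+1$.

The supports of $s$, $b_0$, and $b_1$ may overlap. The next lemma shows that this does no harm.

**Lemma 4.1.** *If $b$ is derived for $(B,g)$, then $b[y]\ge g(y|_B)$ for all $y\in Y(N)$. In particular, a vector derived for $(\emptyset,j)$, where $1\le j\le k$, is $j$-dependent.*

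*Proof.* This is clear at height 0. If $b=s+b_0+b_1$ is obtained by a rule, then by induction

$$b[y]=s[y]+b_0[y]+b_1[y]\ge s[y]+g_0(y|_{B_0})+g_1(y|_{B_1}).$$

The right-hand side is at least $g(y|_B)$, as we see by taking $y'=y|_W$ in (3). □

**Lemma 4.2.** *For $1\le j\le k$, every minimal $j$-dependent vector is derived for $(\emptyset,j)$ at height at most $m$.*

*Proof.* Let $a$ be such a vector and $F$ its support. Take $X$ and $\mathcal U$ from Theorem 3.1, applied with $j$ in place of $k$. For $U\in\mathcal U$ and $y\in Y(\partial U)$, let

$$g_U(y)=\min\Big\{k,\ \min\{a^U[y']:\ y'\in Y(U\cup\partial U),\ y'|_{\partial U}=y\}\Big\}.$$

We prove by induction on $|U|$ that $a^U$ is derived for the state $(\partial U,g_U)$ at height at most $|U|$. For $U=\emptyset$ this is the initial case of the definition.

Otherwise let $S,U_0,U_1$ be as in Theorem 3.1(iii). Consider the rule with

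$$W=\partial U\cup S,\qquad B=\partial U,\qquad s=a^S,$$

and premises $(\partial U_0,g_{U_0})$ and $(\partial U_1,g_{U_1})$. By (2) this is indeed a rule.

By $(\ast)$, choosing a labeling of $U\cup\partial U$ is the same as choosing a labeling $y'$ of $W$ and then, independently for $i=0,1$, an extension of $y'|_{\partial U_i}$ to a labeling of $U_i\cup\partial U_i$. Also $a^U=a^S+a^{U_0}+a^{U_1}$. Truncating nonnegative summands at $k$ does not change their sum truncated at $k$. Hence the function defined by (3) is $g_U$. Since $S\neq\emptyset$, both $U_i$ are smaller than $U$, and the induction step follows.

Finally, let $U=F\setminus X$. Use the rule with $W=X$, $B=\emptyset$, $s=a^X$, and premises $(\partial U,g_U)$ and $(\emptyset,0)$. Every edge of $H[F]$ lies inside $X$ or inside $U\cup\partial U$. So the same reasoning shows that the conclusion is $(\emptyset,\min\{k,\tau(a)\})$, which equals $(\emptyset,j)$ by Lemma 2.1. The derived vector is $a$, and the height is at most $|F\setminus X|+1\le m$. □

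These two lemmas give an exact characterization: a vector is $k$-dependent if and only if it dominates a vector derived for $(\emptyset,k)$.

We now describe the algorithm. A set of at most $2k$ nodes has at most $9^k$ labelings, and so carries at most $(k+1)^{9^k}$ states. Therefore there are at most $2^{2^{O(k)}}m^{2k}$ states and $2^{2^{O(k)}}m^{3k}$ rules. All rules, with their conclusions, can be listed in $2^{2^{O(k)}}m^{3k}$ operations.

For $h=0,1,\dots,m$ and every state, we compute a vector of minimum weight among those derived for that state at height at most $h$, if there is one. To pass from $h$ to $h+1$, scan all rules. For each rule whose premises both have a stored vector, add $cs$ to the two stored weights. For each state, keep the smallest weight found, including the previous one, and then form the corresponding vector. As $m^{2k+1}\le m^{3k}$, one round takes $2^{2^{O(k)}}m^{3k}$ operations. The entries of a vector derived at height at most $h$ are at most $k2^h$, so all numbers have polynomial length.

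Since $c\ge0$, if a $k$-dependent vector exists, then the minimum weight is attained by a minimal one. By Lemmas 4.1 and 4.2, the vector stored for $(\emptyset,k)$ after $m$ rounds is optimal. If none is stored, there is no $k$-dependent vector. The graph $H(G)$ has $|E|$ nodes and can be built in $O(|E|^2)$ time. Together with Lemma 2.2, this proves our main result.

**Theorem 4.3.** *Given a signed graph with $m$ nodes, nonnegative rational node weights, and an integer $k\ge1$, one can find a $k$-dependent vector of minimum weight, or decide that there is none, in $2^{2^{O(k)}}m^{3k+1}$ arithmetic operations on numbers of polynomial length. The same holds for the minimum $k$-dependent vector problem in a graph $G$ with $m$ edges. In particular, this problem is solvable in polynomial time for every fixed $k$.*

For $k=1$ the specialized algorithm of [10] is faster. As $k$ grows, however, the exponent has the right order. We use the theorem of Chen, Huang, Kanj, and Xia [6] that, under ETH, no algorithm decides in time $f(k)n^{o(k)}$ whether a graph on $n$ nodes has a clique of size $k$, for any computable function $f$.

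**Proposition 4.4.** *Under ETH, the minimum $k$-dependent vector problem in graphs with $m$ edges cannot be solved in time $f(k)m^{o(k)}$ for any computable $f$, even if all weights belong to $\{1,k+2\}$.*

*Proof.* We use the construction from [10, Proposition 5.3]. Given a graph $\Gamma$, obtain $G$ by adding a node $r$ adjacent to all nodes of $\Gamma$. Let $R$ be the set of edges at $r$, and identify $R$ with the node set of $\Gamma$. A subset of $R$ is independent in $G$ if and only if it is stable in $\Gamma$. So a nonzero vector $a\in\mathbb Z_+^E$ with support in $R$ satisfies

$$\tau(a)=a(E)-\alpha(a), \tag{4}$$

where $\alpha(a)\ge1$ is the largest $a$-value of a stable set of $\Gamma$. Note that $\alpha(a)=1$ if and only if $a$ is the incidence vector of a clique.

Give weight 1 to the edges of $R$ and weight $k+2$ to the others. A vector of weight at most $k+1$ has support in $R$. By (4), it is $k$-dependent if and only if it is the incidence vector of a clique of size $k+1$. Since $m$ is at most quadratic in the order of $\Gamma$, the result follows from [6]. □

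## 5. Polyhedral consequences and concluding remarks

Let $\mathcal P_k(G)$ be the set of all $x\in[0,1]^E$ that satisfy

$$ax\le a(E)-j\qquad\text{for all } j\in\{1,\dots,k\}\text{ and all $j$-dependent vectors }a. \tag{5}$$

In terms of $z=\mathbf 1-x\ge0$, inequality (5) reads $az\ge j$. So it suffices to take minimal vectors $a$.

By Remark 2.3, $\mathcal P_1(G)$ is the relaxation of [10]. The polytope $\mathcal P_2(G)$ satisfies the cycle inequalities of [10], and $\mathcal P_k(G)$ satisfies the clique inequalities of [10] that have at most $k+1$ terms.

The convex hull of the independent sets is closed downward in $\mathbb R_+^E$. It is therefore described by $x\ge0$ and finitely many inequalities with nonnegative integer coefficients. Hence it equals $\mathcal P_k(G)$ for all large enough $k$.

Applying Theorem 4.3 with $c=\mathbf 1-x$, for $j=1,\dots,k$, gives the following.

**Corollary 5.1.** *For every fixed $k$ there is a polynomial-time algorithm which, given $G$ and a rational $x\in[0,1]^E$, either confirms that $x\in\mathcal P_k(G)$ or returns a violated inequality (5).*

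The dynamic program also gives a linear description, in the manner of Martin, Rardin, and Campbell [16].

**Theorem 5.2.** *The polytope $\mathcal P_k(G)$ is the projection of an explicit linear system with $2^{2^{O(k)}}m^{3k}$ variables and constraints. Thus, for fixed $k$, any linear function can be optimized over $\mathcal P_k(G)$ in polynomial time.*

*Proof.* Introduce a variable $\pi(q)$ for each state $q$ of $H(G)$, and write $z=\mathbf 1-x$. Consider the system

$$0\le x\le\mathbf 1,\qquad \pi(\emptyset,0)=0,\qquad \pi(\emptyset,j)\ge j\quad(j=1,\dots,k),$$

$$\pi(q)\le sz+\pi(q_0)+\pi(q_1)\quad\text{for each rule with vector $s$, premises $q_0,q_1$, and conclusion $q$}.$$

Let $(x,\pi)$ be a solution. By induction on the height, $\pi(q)\le bz$ whenever $b$ is derived for $q$. By Lemma 4.2, $az\ge j$ for every minimal $j$-dependent vector $a$ with $j\le k$. So $x\in\mathcal P_k(G)$.

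Conversely, let $x\in\mathcal P_k(G)$. Define

$$\pi(q)=\min\big\{k,\ \inf\{bz:\ b\text{ is derived for }q\}\big\},$$

where $\inf\emptyset=\infty$. Then $\pi\ge0$ and $\pi(\emptyset,0)=0$, and Lemma 4.1 gives $\pi(\emptyset,j)\ge j$. The inequality of a rule is clear if $\pi(q_0)=k$ or $\pi(q_1)=k$. Otherwise $\pi(q_0)$ and $\pi(q_1)$ equal the corresponding infima, and the inequality follows from the definition of derived vectors. □

Each level of this hierarchy is stronger than the preceding one, and the lower bound of section 4 extends to separation.

**Proposition 5.3.** *For $k\ge2$, the polytope $\mathcal P_k(K_{k+2})$ is strictly contained in $\mathcal P_{k-1}(K_{k+2})$. Under ETH, membership in $\mathcal P_k(G)$ cannot be decided in time $f(k)m^{o(k)}$ for any computable $f$, even for vectors with entries in $\{0,1/k\}$.*

*Proof.* Let $k\ge 2$, take $\Gamma$, $G$, and $R$ as in the proof of Proposition 4.4, and let $\bar x=\frac1k\chi^R$. If $\Gamma$ has a clique $K$ of size $k+1$, then $\bar x$ violates the inequality $x(K)\le1$, which has deficiency $k$.

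Conversely, suppose that $\bar x$ violates (5) for some $a$ and some $j\le k$. Put $a'=a^R$ and $j'=j-a(E\setminus R)$. The violation says that $(1-1/k)\,a'(E)<j'$, so $j'\ge1$. Also

$$\tau(a')\ge\tau(a)-a(E\setminus R)\ge j'.$$

Hence $a'\ne0$, and (4) gives $a'(E)\ge j'+\alpha(a')$. Substituting this into the strict inequality, we get

$$(k-1)\,\alpha(a')<j'\le j\le k.$$

Therefore $\alpha(a')=1$ and $j'=j=k$, and $a'$ is the incidence vector of a clique with at least $k+1$ nodes.

So $\bar x$ always belongs to $\mathcal P_{k-1}(G)$, and it lies outside $\mathcal P_k(G)$ if and only if $\Gamma$ has a clique of size $k+1$. Taking $\Gamma=K_{k+1}$ proves the first statement, and [6] gives the second. □

We next compare $\mathcal P_k(G)$ with general cutting planes. The *Chvátal closure* of a rational polytope is obtained by imposing $ax\le\lfloor\beta\rfloor$ for every valid inequality $ax\le\beta$ with $a$ integer. Let $P^{(0)}=\mathcal P_1(G)$, and let $P^{(t)}$ be the Chvátal closure of $P^{(t-1)}$. The first part of the next proof is the scaling argument of Bienstock and Zuckerberg [3].

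**Proposition 5.4.** *Let $t\ge0$, $\lambda=1+1/k$, and $w\in\mathbb Q_+^E$. Then*

$$\max\{wx:x\in\mathcal P_k(G)\}\le\big(1+2^{t+1}(\lambda^t-1)\big)\max\{wx:x\in P^{(t)}\}.$$

*Hence, for fixed $t$ and $\varepsilon>0$, one can compute in polynomial time an upper bound for the MIBSP that is at most $1+\varepsilon$ times the bound given by $P^{(t)}$.*

*Proof.* Let $x\in\mathcal P_k(G)$ and $z=\mathbf 1-x$. Put $z^t=\min\{\mathbf 1,\lambda^tz\}$, componentwise, and $Z^{(t)}=\mathbf 1-P^{(t)}$. We show by induction that the box $[z^t,\mathbf 1]$ lies in $Z^{(t)}$. This holds for $t=0$, because $\mathcal P_1(G)$ contains $x$ and is closed downward.

Let $t\ge1$, and let $a\zeta\ge\beta$ be valid for $Z^{(t-1)}$, with $a$ integer. Define

$$J=\{e:\ a(e)<0\text{ or }z^t(e)=1\},\qquad a'=a^{E\setminus J},\qquad \beta'=\beta-a(J).$$

The minimum of $a\zeta$ over $[z^t,\mathbf 1]$ is $a(J)+a'z^t$. So we need $a'z^t\ge\lceil\beta'\rceil$.

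Raising the coordinates in $J$ to 1 keeps $z^{t-1}$ in $Z^{(t-1)}$. It also keeps the incidence vector of any transversal of $H(G)$ in $Z^{(t-1)}$. Therefore $a'z^{t-1}\ge\beta'$ and $\tau(a')\ge\lceil\beta'\rceil$. If $\lceil\beta'\rceil\le k$, then $a'z^t\ge a'z\ge\lceil\beta'\rceil$, because $x\in\mathcal P_k(G)$. Otherwise $\beta'>k$, and $a'z^t=\lambda a'z^{t-1}\ge\lambda\beta'>\beta'+1$. This completes the induction.

Thus $\mathbf 1-z^t\in P^{(t)}$. Since $\mathbf 1-z^t\ge x-(\lambda^t-1)\mathbf 1$, we obtain

$$wx\le\max\{wx':x'\in P^{(t)}\}+(\lambda^t-1)\,w(E).$$

It remains to show that $P^{(t)}$ contains the cube $[0,2^{-t-1}]^E$, for then $w(E)\le 2^{t+1}\max\{wx':x'\in P^{(t)}\}$. This is true for $t=0$, since a dependent set has at least two edges. Let $t\ge1$, let $ax\le\beta$ be valid for $P^{(t-1)}$ with $a$ integer, and let $A$ be the sum of the positive entries of $a$. By induction, $2^{-t}A\le\beta$. If $A=0$, then $\lfloor\beta\rfloor\ge0$. If $A>0$, then $\beta\ge1$, because single edges are independent, and so $\lfloor\beta\rfloor\ge\beta/2$. In both cases $\lfloor\beta\rfloor\ge2^{-t-1}A$, as required.

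The last assertion follows from Theorem 5.2 on choosing $k$ with $2^{t+1}(\lambda^t-1)\le\varepsilon$. □

The proofs of Theorem 4.3, Corollary 5.1, and Theorem 5.2 use only the fact that the independent sets are the balanced sets of a signed graph. These three results therefore hold in the following settings as well. In the last three cases the signed graph has node set $E$, the letters $u$ and $v$ denote ends of distinct edges $e$ and $f$, and the verification follows the proof of Lemma 2.2.

- *Node sets inducing bipartite subgraphs* [1], [13]. Take $G$ itself, with all signs equal to 1.
- *Edge sets of bipartite subgraphs, not necessarily induced.* Join $e$ to $f$ with sign $\varphi_e(u)+\varphi_f(v)$ when $u=v$.
- *Subsets of bicliques* [8]. Join $e$ to $f$ with sign $\varphi_e(u)+\varphi_f(v)$ when $u=v$ or $uv\notin E$. A set $F$ is then balanced exactly when $V(F)$ has a 2-coloring in which the ends of each edge of $F$ differ and nonadjacent nodes agree.
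- *Subsets of co-bicliques* [7]. Join $e$ to $f$ with sign 0 when $u=v$, and with sign 1 when $u\ne v$ and $uv\notin E$. A set $F$ is then balanced exactly when $V(F)$ splits into at most two cliques with no edge of $F$ between them.

Two questions remain. Our algorithm minimizes over nonnegative integer vectors, which is what the separation of (5) requires. We do not know whether the minimum over 0-1 vectors can be computed in polynomial time for fixed $k\ge2$. It would also be interesting to find the best constant in the bound $3k-1$ of Corollary 3.2.
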